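\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\CC}{\mathbb C}
\newcommand{\BB}{\mathbb B}
\newcommand{\HH}{\mathbb H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\nz}{\lfloor nz\rfloor}

\title{Exact rates and a criterion for weak convergence of sequential empirical copula processes under long-range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
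\maketitle

\begin{abstract}
We study time series with an arbitrary copula, obtained by a triangular transformation of independent long-memory Gaussian sequences. For all memory parameters, equal or not, and all copulas other than the perfectly dependent ones, we find the exact rate of the sequential empirical copula process. We also give a necessary and sufficient condition for its weak convergence and identify the limit, which is never zero. No smoothness is assumed. The key is a rigidity result: if the first-order contribution of a latent sequence vanishes, then shifting that sequence leaves all ranks unchanged. All first-order contributions vanish if and only if the copula is Gaussian.
\end{abstract}

\section{Introduction}

Copulas separate the cross-sectional dependence of a multivariate time series from its marginal laws, and most rank-based inference for such series rests on the empirical copula. Let $(X_t)$ be strictly stationary in $\R^p$, $p\ge2$, with continuous margins $F_1,\dots,F_p$. By Sklar's theorem its copula $C$ is the distribution function of $U_t=(F_j(X_{t,j}))_{j\le p}$. Let $D_k$ be the empirical distribution function of $U_1,\dots,U_k$, and let $D_{k,j}^{-1}$ be its marginal quantile functions, with $D_{k,j}^{-1}(0)=0$. The empirical copula and its sequential process are
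\[
C_k(u)=D_k\big(D_{k,1}^{-1}(u_1),\dots,D_{k,p}^{-1}(u_p)\big),\qquad
\CC_n(z,u)=\frac{\nz}{q_n}\{C_{\nz}(u)-C(u)\},
\]
where $(z,u)\in[0,1]^{p+1}$ and $q_n$ is a normalizing factor. Sequential processes are zero when $\nz=0$.

For independent observations, weak convergence with $q_n=\sqrt n$ goes back to \citet{Ru}; see also \citet{FRW}. \citet{Se} showed that it suffices for each partial derivative $\dot C_j$ to exist and be continuous on $\{u:0<u_j<1\}$. We call this \emph{Segers' condition}. \citet{BSV} relax it at the price of a weaker topology. For dependent observations, \citet{BV} proved that the copula map is Hadamard differentiable under Segers' condition, so that limit theorems for $D_n$ carry over to $C_n$.

Under long memory, such limit theorems are due to \citet{DT89} in dimension one, to \citet{Ma} in dimension two and to \citet{Bu14,Bu18} in any dimension. \citet{Be} realized an arbitrary copula by a triangular transformation of long-memory Gaussian sequences. For that model, Theorem 4.5 of \citet{Si} states that $\CC_n$, normalized according to the Hermite rank, converges weakly. It assumes equal memory parameters, Segers' condition, and Hermite coefficients with bounded derivatives. The last assumption fails in the model, since the first margin has the coefficient $-\phi(\Phi^{-1}(s))$, with derivative $\Phi^{-1}(s)$. It can be avoided by combining \citet{Bu14} with \citet{BV}. That combination is the best earlier result known to us. It still needs Segers' condition, and it does not say whether the limit is nonzero, so it does not determine the rate.

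Our main result, Theorem \ref{main}, gives the exact rate in the triangular model and a necessary and sufficient condition for weak convergence. The copula may be singular or nonsmooth, and the memory parameters $d_1,\dots,d_p\in(0,1/2)$ are unrestricted. In particular:
\begin{itemize}
\item The rate is always set by Hermite polynomials of degree one or two, but not always by those that define the Hermite rank.
\item With equal memory, the normalization of \citet{Si} is exact if and only if $C$ is not Gaussian. For positive copula densities, Segers' condition is then necessary.
\item With unequal memory, $\CC_n$ can have a nonzero uniform limit although Segers' condition fails. Non-Gaussian copulas can also have limits of Rosenblatt type although the Hermite rank is one.
\end{itemize}
Theorem \ref{general} gives the convergence criterion for an arbitrary subordinating function.

It is known that estimating a location parameter can cancel the leading long-memory term; see \citet{DT91} and \citet{Ku}. Ranks do the same whenever they are invariant under a shift. The main new step here is the converse, Proposition \ref{rigid}: cancellation forces exact invariance. This is why no higher derivatives of $C$ are needed.

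Section 2 describes the model and its Hermite expansion. Section 3 treats the empirical and quantile processes. Section 4 contains the results on $\CC_n$, and Section 5 concludes.

\section{Empirical copulas of subordinated Gaussian sequences}

\subsection{Long-memory sequences with a given copula}

\begin{condition}\label{lrd}
The sequences $(\eta_{t,l})_{t\in\mathbb Z}$, $l=1,\dots,p$, are independent, stationary and standard Gaussian. Their autocovariances satisfy $\gamma_l(h)\sim L_l(h)h^{-w_l}$ as $h\to\infty$, where $w_l=1-2d_l\in(0,1)$ and $L_l$ is positive and slowly varying.
\end{condition}

Condition \ref{lrd} is assumed throughout, and $U_t=G(\eta_t)$ for a Borel map $G$. We write $\eta=(\eta_1,\dots,\eta_p)$ and $U=G(\eta)$ for a generic observation; in Section 4.2 subscripts on $\eta$ and $U$ denote coordinates. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\kappa_j(\cdot|y)$ be the conditional distribution function, under $C$, of the $j$th coordinate given that the preceding ones equal $y$. The \emph{triangular model} is
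\begin{equation}\label{tri}
G_1(x)=\Phi(x_1),\qquad G_j(x)=\kappa_j^{-1}\big(\Phi(x_j)\,\big|\,G_1(x),\dots,G_{j-1}(x)\big).
\end{equation}

Gaussian copulas may have singular correlation matrices. Those of rank one are called \emph{perfectly dependent}. For them $C_n$ is deterministic and within $p/n$ of $C$.

Since $\gamma_l(h)\to0$, we have $|\gamma_l(h)|<1$ for $h\ne0$. Hence $(\eta_s,\eta_t)$ has a density for $s\ne t$, and almost surely there are no ties in any coordinate of the sample. A \emph{recalibration} is a map $\psi(u)=(\psi_1(u_1),\dots,\psi_p(u_p))$ whose components are increasing homeomorphisms of $[0,1]$. Applying one to the sample does not change $C_k$.

The letter $K$ denotes a varying constant, and $\rightsquigarrow$ denotes weak convergence as in \citet{VW}.

\subsection{Hermite expansions and normalizing factors}

For $\alpha\in\mathbb N_0^p$ let $H_\alpha(x)=\prod_lH_{\alpha_l}(x_l)$ be the Hermite polynomial, of degree $|\alpha|$. Let $e_l$ be the $l$th unit vector. Put
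\[
w(\alpha)=\sum_l\alpha_lw_l,\quad \gamma^\alpha=\prod_l\gamma_l^{\alpha_l},\quad
S_\alpha(k)=\sum_{t=1}^kH_\alpha(\eta_t),\quad J_\alpha(u)=\E[H_\alpha(\eta)\I\{U\le u\}].
\]
Thus $J_0=C$. By H\"older's inequality, $|J_\alpha(u)-J_\alpha(u')|\le K_\alpha|u-u'|^{3/4}$. For $\alpha\neq0$ and large $n$ set
\[
q_\alpha(n)=n\gamma^\alpha(n)^{1/2}\ \text{ if }w(\alpha)<1,\qquad
q_\alpha(n)=\{\mathrm{Var}\,S_\alpha(n)\}^{1/2}\ \text{ if }w(\alpha)\ge1 .
\]

The corresponding limit processes $\HH_\alpha$ are as follows. For $w(\alpha)\ge1$ they are independent standard Brownian motions. The $\HH_{e_l}$ are independent fractional Brownian motions with covariances $\int_0^z\int_0^{z'}|s-t|^{-w_l}\,ds\,dt$. For $w(\alpha)<1$, $\HH_\alpha$ is the Hermite process
\begin{equation}\label{herm}
\HH_\alpha(z)=\lim_{m\to\infty}\int_0^z\prod_l{:}Y_{m,l}(s)^{\alpha_l}{:}\,ds\quad\text{in }L^2,\qquad
\E\HH_\alpha(z)^2=\alpha!\int_0^z\!\!\int_0^z|s-t|^{-w(\alpha)}ds\,dt .
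\end{equation}
Here $Y_{m,l}$ is the derivative of the polygonal interpolation of $\HH_{e_l}$ with mesh $1/m$, and ${:}Y^r{:}=\sigma^rH_r(Y/\sigma)$ for $Y\sim N(0,\sigma^2)$. We also use
\[
Z_\alpha(z)=\begin{cases}\HH_\alpha(z)-z^{-1}\HH_{e_i}(z)\HH_{e_l}(z),&\alpha=e_i+e_l,\ i\le l,\ w(\alpha)<1,\\ \HH_\alpha(z),&\text{otherwise.}\end{cases}
\]
With $Z_\alpha(0)=0$ this process is continuous, because each $\HH_{e_l}$ is H\"older of an order above $1/2$.

A nonempty set $\cN$ of nonzero multi-indices determines
\begin{equation}\label{norm}
\begin{gathered}
\theta=\min_{\alpha\in\cN}w(\alpha),\qquad \cM=\{\alpha\in\cN:w(\alpha)=\theta\},\\
\Gamma=\cM\cup\{\alpha:w(\alpha)>\theta\},\qquad q_n=\max_{\alpha\in\cM}q_\alpha(n).
\end{gathered}
\end{equation}
Note that $\cN\subset\Gamma$, and that $\cM$ and the complement of $\Gamma$ are finite.

\begin{condition}\label{ratio}
The limit $\rho_\alpha=\lim_nq_\alpha(n)/q_n$ exists for every $\alpha\in\cM$.
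\end{condition}

This is the regularity assumption of \citet{Si}, except that zero limits are allowed. It holds if $\cM$ is a singleton or if the $L_l$ tend to positive constants, and it always holds along subsequences. By Lemma \ref{var} below, the limit $\rho_\alpha$ also exists for $w(\alpha)>\theta$, and is then zero if $\theta<1$.

Every copula is Lipschitz, hence differentiable almost everywhere, with $0\le\dot C_j\le1$. Let $\cC$ be the space of continuous functions on $[0,1]^p$. For $h\in\cC$ write $h_j(s)=h(1,\dots,1,s,1,\dots,1)$, with $s$ in position $j$. Define a bounded operator $\Lambda:\cC\to L^\infty([0,1]^p)$ by
\[
\Lambda h(u)=h(u)-\sum_{j=1}^p\dot C_j(u)h_j(u_j),\qquad\text{and put }\Lambda_\alpha=\Lambda J_\alpha\ \text{ for }\alpha\ne0 .
\]
The set $\cD=\{h\in\cC:\Lambda h\text{ has a continuous version}\}$ is a closed subspace of $\cC$. We use the continuous version whenever it exists. The margins $J_{\alpha,j}$ vanish at $0$ and $1$ for $\alpha\ne0$, so Segers' condition implies $J_\alpha\in\cD$.

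\section{Weak convergence of the empirical and quantile processes}

In this section $G$ is arbitrary. The first two lemmas are essentially classical \citep{DM,Ta,BM,Ar,Ma}. We prove them in order to cover unequal memory parameters and the boundary $w(\alpha)=1$. For Karamata's theorem see \citet[Section 1.5]{BGT}.

\begin{lemma}\label{var}
Let $\alpha\ne0$ and $s_\alpha(n)=\sum_{0\le h<n}|\gamma^\alpha(h)|$. Then $q_\alpha(n)^2\asymp\mathrm{Var}\,S_\alpha(n)\asymp ns_\alpha(n)$, and $q_\alpha$ is regularly varying with index $1-(w(\alpha)\wedge1)/2$. If $w(\alpha)\ge1$, then $n\gamma^\alpha(n)^{1/2}=o(q_\alpha(n))$, and $q_\alpha(n)^2/n$ has a limit in $(0,\infty]$, which is finite if $w(\alpha)>1$.
\end{lemma}

\begin{proof}
We have $\mathrm{Var}\,S_\alpha(n)=\alpha!\sum_{s,t\le n}\gamma^\alpha(s-t)$. Everything follows from Karamata's theorem once this is shown to be at least $cn$ for some $c>0$. For $0<r<1$ put
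\[
\tilde\gamma_l(h)=\frac{1-r}{1+r}\sum_jr^{|h-j|}\gamma_l(j).
\]
Only finitely many $\gamma_l(j)$ are negative, $\sum_j\gamma_l(j)=\infty$, and $r^{|j|}\le r^{|h-j|-|h|}\le r^{-|j|}$. So for $r$ close to one, $\tilde\gamma_l(h)>0$ for all $h$ and $l$. The spectral measure of $\tilde\gamma_l$ is that of $\gamma_l$ multiplied by $(1-r)^2|1-re^{i\lambda}|^{-2}\le1$. Convolution preserves this domination. Hence $\sum_{s,t}\gamma^\alpha(s-t)\ge\sum_{s,t}\tilde\gamma^\alpha(s-t)\ge n\tilde\gamma^\alpha(0)$.
\end{proof}

\begin{lemma}\label{sums}
(a) For finitely many $\alpha\neq0$, all with $w(\alpha)<1$ or all with $w(\alpha)\ge1$, we have $S_\alpha(\lfloor n\cdot\rfloor)/q_\alpha(n)\rightsquigarrow\HH_\alpha$ jointly in $\ell^\infty([0,1])$.

(b) For every $\varepsilon>0$, almost surely $S_\alpha(k)/k=O(k^{-(w(\alpha)\wedge1)/2+\varepsilon})$.

(c) For large $n$, $\E\max_{k\le n}|S_{e_i}(k)S_{e_l}(k)|/k\le Kn\{\gamma_i(n)\gamma_l(n)\}^{1/2}$.
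\end{lemma}

\begin{proof}
All $L^r$ norms are equivalent on a fixed Wiener chaos. With Lemma \ref{var} and the Borel--Cantelli lemma this gives (b). It also gives
\[
\E|S_\alpha(k)-S_\alpha(k')|^4\le K\{(k-k')/n\}^2q_\alpha(n)^4\qquad(k,k'\le n).
\]
Kolmogorov's criterion yields tightness in (a), with continuous limits, and $\E\max_{k\le n}S_\alpha(k)^2\le Kns_\alpha(n)$. Since $s_{e_l}$ is regularly varying with positive index, summing over dyadic blocks gives $\E\max_{k\le n}S_{e_l}(k)^2/k\le Kn\gamma_l(n)$. The Cauchy--Schwarz inequality proves (c). It remains to identify the finite-dimensional limits in (a).

Let $w(\alpha)<1$ and $\xi_{n,l}(s)=\eta_{\lceil ns\rceil,l}/\gamma_l(n)^{1/2}$. Then
\[
S_\alpha(k)/q_\alpha(n)=\int_0^{k/n}\prod_l{:}\xi_{n,l}(s)^{\alpha_l}{:}\,ds .
\]
The covariance kernel of $\xi_{n,l}$ tends to $|s-t|^{-w_l}$ off the diagonal. It is bounded in $L^r([0,1]^2)$ for every $r<1/w_l$, so it converges in these spaces. Compare the integral with the one in which $\xi_{n,l}$ is replaced by its averages over $m$ equal subintervals. The variances and the covariance of the two integrals have the form $\alpha!\iint\prod_lc_l^{\alpha_l}$, where $c_l$ is the kernel averaged in neither, both or one of its variables. By H\"older's inequality with exponents $r_l=w(\alpha)/w_l<1/w_l$, all three have the same limit as $n\to\infty$ and then $m\to\infty$. Thus the replacement is negligible in $L^2$. The same computation proves \eqref{herm}. For fixed $m$ the averages form a Gaussian vector which converges in law to the values of the $Y_{m,l}$. This proves the first case.

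Let $w(\alpha)\ge1$. Sums with different $\alpha$ are orthogonal, and $q_\alpha^2$ has index one, so all covariances converge to the Brownian ones. A vector of multiple Wiener--It\^o integrals of fixed orders with convergent covariances is asymptotically normal if all nontrivial self-contractions of its kernels tend to zero \citep[Theorems 5.2.7 and 6.2.3]{NP}. Here their squared norms are bounded by a constant times a sum, over $\beta\le\alpha$ with $\beta\ne0,\alpha$, of terms
\[
q_\alpha(n)^{-4}\sum_{s,t,s',t'\le n}a(s-t)a(s'-t')b(s-s')b(t-t'),
\]
where $a(h)=\sup_{j\ge|h|}|\gamma^\beta(j)|$ and $b(h)=\sup_{j\ge|h|}|\gamma^{\alpha-\beta}(j)|$. Sum first over $t'$, using $a(x)b(y)\le a(x)b(x)+a(y)b(y)$. This gives the bound $Ks_\beta(n)s_{\alpha-\beta}(n)/\{ns_\alpha(n)\}$. The numerator is $o(n)$ if $w(\alpha)>1$. It is $O(n^2\gamma^\alpha(n))=o(ns_\alpha(n))$ if $w(\alpha)=1$.
\end{proof}

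The next proof uses the dyadic partitions of \citet{Ma} and \citet{Bu14}, and the splitting into residue classes of \citet{Ar}. A fourth moment bound takes it down to the scale $\sqrt n$. For a central limit theorem at this scale in dimension one, see \citet{CM}.

\begin{lemma}\label{tail}
Let $M\min_lw_l\ge72$ and $R_k(u)=kD_k(u)-\sum_{|\alpha|<M}S_\alpha(k)J_\alpha(u)/\alpha!$. Then $n^{-1/2}R_{\nz}(u)$ is uniformly bounded in probability, and asymptotically uniformly equicontinuous in probability, on $[0,1]^{p+1}$.
\end{lemma}

\begin{proof}
For a Borel set $B$ let $\delta=\PP(U\in B)$. Let $f=f_B$ be $\I\{G\in B\}$ minus its projection on the polynomials of degree below $M$. H\"older's inequality, applied to the coefficients of the projection, gives $\E|f(\eta)|^s\le K_s\delta$ for every $s>1$. We claim that for every interval $I$ of integers
\begin{equation}\label{four}
\E\Big(\sum_{t\in I}f(\eta_t)\Big)^4\le K\big(|I|\delta+|I|^2\delta^{5/4}\big).
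\end{equation}

Choose $b$ so large that, for up to four times at mutual distances at least $b$, the corresponding $\eta_t$ have two properties. Their joint covariance matrix has eigenvalues at least $1/2$, and their joint density relative to the standard Gaussian law has $L^4$ norm at most $2$. It suffices to prove \eqref{four} with $t$ restricted to one residue class modulo $b$.

Consider $\pi=\E\prod_{i=1}^4f(\eta_{t_i})$. The terms with four equal times contribute at most $K|I|\delta$. Otherwise there are at least two distinct times, and H\"older's inequality with exponents $4$ and $4/3$ gives $|\pi|\le K\delta^{3/2}$.

For a second bound let $h=\max_i\min_{j\ne i}|t_i-t_j|$. Suppose $h>0$, attained at $i=1$. The projection of $\eta_{t_1,l}$ on the span of $\eta_{t_2,l},\eta_{t_3,l},\eta_{t_4,l}$ is $r_l\xi_l$, where $r_l\le\min(1,Kh^{-w_l/2})$ and the $\xi_l$ are independent standard normal. The conditional expectation of $H_\alpha(\eta_{t_1})$ given the other three vectors is $\prod_lr_l^{\alpha_l}H_{\alpha_l}(\xi_l)$. Therefore
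\[
|\pi|\le(\max_lr_l)^M\|f\|_2\|f\|_6^3\le K(1+h)^{-36}.
\]
The last bound is trivial for $h=0$. A geometric mean of the two bounds gives $|\pi|\le K\delta^{5/4}(1+h)^{-6}$. At most $K|I|^2(1+h)^2$ quadruples have a given $h$, and \eqref{four} follows.

Let $N=2^m\in[n,2n)$. For $i=(i_0,\dots,i_p)\in\{0,\dots,m\}^{p+1}$, cut the $j$th side of $(0,N]\times(0,1]^p$ into $2^{i_j}$ equal half-open intervals. Let $W_i$ be the maximum of $|\sum_{t\in I}f_B(\eta_t)|$ over the resulting boxes $I\times B$. The margins of $U$ are uniform, so $\PP(U\in B)\le2^{-\max_{j\ge1}i_j}$. Summing \eqref{four} over the boxes gives $\E W_i^4\le K(N+N^22^{-|i|_\infty/4})$. Hence
\begin{equation}\label{chain}
N^{-1/2}\Big\|\sum_{|i|_\infty\ge r}W_i\Big\|_4\le K(m+1)^{p+1}N^{-1/4}+K\sum_{j\ge r}(j+1)^p2^{-j/16}.
\end{equation}

A grid interval of length at most $2^{-r}$ is a disjoint union of at most two dyadic intervals of each level $r,\dots,m$. Take two points $(k/N,u)$ of the grid of mesh $1/N$ within distance $2^{-r}$. Changing one coordinate at a time shows that their values of $R_k(u)$ differ by at most $2(p+1)\sum_{|i|_\infty\ge r}W_i$.

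If $u^-\le u\le u^+$ are the corners of a grid cell, monotonicity of $D_k$ gives
\[
|R_k(u)-R_k(u^-)|\le|R_k(u^+)-R_k(u^-)|+KN^{-3/4}\max_{|\alpha|<M}|S_\alpha(k)|.
\]
The last term is $O_P(N^{1/4})$ uniformly in $k\le N$. Both assertions now follow from \eqref{chain}.
\end{proof}

\begin{theorem}\label{emp}
In the notation \eqref{norm}, let $R^\Gamma_k=kD_k-\sum_{\alpha\notin\Gamma}S_\alpha(k)J_\alpha/\alpha!$. Under Condition \ref{ratio},
\[
q_n^{-1}R^\Gamma_{\nz}(u)\rightsquigarrow\sum_{\alpha\in\Gamma}\rho_\alpha\frac{J_\alpha(u)}{\alpha!}\HH_\alpha(z)\qquad\text{in }\ell^\infty([0,1]^{p+1}).
\]
The series converges in $L^2(\PP)$ uniformly in $(z,u)$, and the limit has continuous paths. If $\theta<1$, then $R_k^\Gamma=\sum_{\alpha\in\cM}S_\alpha(k)J_\alpha/\alpha!+o_P(q_n)$ uniformly in $k\le n$ and $u$.
\end{theorem}

\begin{proof}
For $M$ large, $R^\Gamma_k=R_k+\sum_{\alpha\in\Gamma,|\alpha|<M}S_\alpha(k)J_\alpha/\alpha!$. If $\theta<1$, then $\sqrt n=o(q_n)$, and $q_\alpha(n)=o(q_n)$ for $w(\alpha)>\theta$. The result follows from Lemmas \ref{sums} and \ref{tail}.

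If $\theta\ge1$, then $q_n^2\ge cn$, and the same lemmas give asymptotic equicontinuity. The terms of degree at least $M'\ge M$ in the Hermite expansion of $R_k^\Gamma(u)$ have total variance at most
\[
n\sum_h\max_l|\gamma_l(h)|^M\sum_{|\alpha|\ge M'}J_\alpha(u)^2/\alpha! .
\]
Since $\sum_\alpha J_\alpha^2/\alpha!=C$, the last sum tends to zero uniformly in $u$ as $M'\to\infty$, by Dini's theorem. This proves the convergence of the series and, with Lemma \ref{sums}(a), that of the finite-dimensional distributions.
\end{proof}

We now pass to the quantiles. The decomposition below is the usual one \citep{Se}. An integration along almost every segment takes the place of the mean value theorem.

\begin{proposition}\label{transfer}
Let $q_n\to\infty$ and $q_n/n\to0$. Let $\psi_k$ be recalibrations, possibly random, such that
\[
\BB_n(z,u)=\frac{\nz}{q_n}\{D_{\nz}(\psi_{\nz}(u))-C(u)\}\rightsquigarrow\BB(z,u)
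\]
in $\ell^\infty([0,1]^{p+1})$, where $\BB$ has continuous paths. Then:

(a) $\sup|\CC_n|=O_P(1)$, and $\CC_n(1,\cdot)\rightsquigarrow\Lambda\BB(1,\cdot)$ in $L^1([0,1]^p)$.

(b) If almost surely $\BB(z,\cdot)\in\cD$ for all $z$, then $\CC_n\rightsquigarrow\Lambda\BB$ in $\ell^\infty([0,1]^{p+1})$.

(c) If $\CC_n(1,\cdot)$ converges weakly in $\ell^\infty([0,1]^p)$, then $\BB(1,\cdot)\in\cD$ almost surely.
\end{proposition}

\begin{proof}
Let $k=\nz$. The function $D_k\circ\psi_k$ is the empirical distribution function of the points $\psi_k^{-1}(U_t)$. Let $Q_k(u)=(Q_{k,j}(u_j))_j$ be its vector of marginal quantiles. There are no ties, so
\begin{align}
\frac k{q_n}\{Q_{k,j}(s)-s\}&=-\BB_{n,j}(z,Q_{k,j}(s))+O(1/q_n),\label{quant}\\
\CC_n(z,u)&=\BB_n(z,Q_k(u))+\frac k{q_n}\{C(Q_k(u))-C(u)\}.\label{dec}
\end{align}
In particular,
\begin{equation}\label{bound}
\sup_u|\CC_n(z,u)|\le(p+1)\sup_u|\BB_n(z,u)|+p/q_n .
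\end{equation}

As $\CC_n$ is a function of $\BB_n$, the extended continuous mapping theorem \citep[Theorem 1.11.1]{VW} lets us argue for deterministic $\BB_n\to\BB$. By \eqref{quant}, $kq_n^{-1}\{Q_{k,j}(s)-s\}\to-\BB_j(z,s)$ uniformly in $s$ and $z\ge\delta$, for each $\delta>0$. At every interior point where $C$ is differentiable, \eqref{dec} gives $\CC_n(1,u)\to\Lambda\BB(1,u)$. Bounded convergence and \eqref{bound} prove (a).

For (b), let $h\in\cD$ and let $W=h-\Lambda h$, a continuous function. For all $u,u'$ in the cube and $\varepsilon>0$,
\begin{equation}\label{segment}
\Big|\frac{C(u')-C(u)}\varepsilon+W(u)\Big|\le\max_{y\in[u,u']}\Big\{|W(y)-W(u)|+\sum_j\Big|\frac{u_j'-u_j}\varepsilon+h_j(y_j)\Big|\Big\},
\end{equation}
where $[u,u']$ is the line segment. Indeed, by Fubini's theorem, for almost every pair $(u,u')$ the copula is differentiable and $W=\sum_j\dot C_jh_j$ at almost every point of the segment. Integrating along it proves \eqref{segment} for these pairs. Both sides are continuous in $(u,u')$, so it holds for all pairs.

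Now take $h=\BB(z,\cdot)$, $u'=Q_k(u)$ and $\varepsilon=q_n/k$. Since $\Lambda$ is bounded, $W$ is jointly continuous in $(z,u)$. So the right side of \eqref{segment} tends to zero uniformly for $z\ge\delta$. The range $z\le\delta$ is controlled by \eqref{bound} and $\BB(0,\cdot)=0$. This proves (b).

For (c), note that $C_n$ is within $p/n$ of its multilinear interpolation. Hence the weak limit lies in the closed separable subspace $\cC$, and is carried by a $\sigma$-compact subset of $\cC$. That subset is also $\sigma$-compact in $L^1$. By (a) and uniqueness of weak limits in $L^1$, it contains $\Lambda\BB(1,\cdot)$ almost surely.
\end{proof}

\section{Weak convergence and rates of the empirical copula processes}

\subsection{Weak convergence under arbitrary subordination}

\begin{theorem}\label{general}
Let $G$ be arbitrary. Define $q_n$ by \eqref{norm} with $\cN=\{\alpha\ne0:J_\alpha\neq0\}$, and assume Condition \ref{ratio}. Then $\sup|\CC_n|=O_P(1)$, and the following are equivalent:
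\begin{enumerate}
\item[(i)] $\CC_n$ converges weakly in $\ell^\infty([0,1]^{p+1})$;
\item[(ii)] $\CC_n(1,\cdot)$ converges weakly in $\ell^\infty([0,1]^p)$;
\item[(iii)] $\Lambda_\alpha$ has a continuous version for every $\alpha\in\cN$ with $\rho_\alpha>0$.
\end{enumerate}
In that case the limit is $\sum_{\alpha\in\cN}\rho_\alpha\Lambda_\alpha(u)\HH_\alpha(z)/\alpha!$.
\end{theorem}

\begin{proof}
Here $R_k^\Gamma=k(D_k-C)$. So Proposition \ref{transfer} applies, with $\psi_k$ the identity and $\BB$ the limit in Theorem \ref{emp}. A bounded linear functional $\lambda$ on $\cC$ is a finite signed measure, and therefore
\begin{equation}\label{lambda}
\lambda(\BB(z,\cdot))=\sum_{\alpha\in\Gamma}\rho_\alpha\lambda(J_\alpha)\HH_\alpha(z)/\alpha!\qquad\text{in }L^2(\PP).
\end{equation}
By the Hahn--Banach theorem and separability, $\cD$ is the common kernel of countably many such functionals.

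Under (ii), these functionals annihilate $\BB(1,\cdot)$ almost surely, by Proposition \ref{transfer}(c). The variables $\HH_\alpha(1)$ are uncorrelated and have positive variances. Hence $\rho_\alpha\lambda(J_\alpha)=0$ for all $\alpha\in\Gamma$, which gives (iii).

Under (iii), \eqref{lambda} shows that almost surely $\BB(z,\cdot)\in\cD$ for all rational $z$, and so for all $z$. Proposition \ref{transfer}(b) gives (i), which implies (ii). To obtain the limit, apply \eqref{lambda} to an extension of the functional $h\mapsto\Lambda h(u)$ from $\cD$ to $\cC$.
\end{proof}

\subsection{Vanishing coefficients in the triangular model}

The limit in Theorem \ref{general} is zero when the relevant $\Lambda_\alpha$ vanish. We first express this as an identity of Stein type. Put $v_{\alpha,j}=-J_{\alpha,j}$.

\begin{lemma}\label{stein}
If $\Lambda_\alpha=0$, then for all $f(u)=\prod_jf_j(u_j)$ with absolutely continuous factors,
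\begin{equation}\label{S}
\E[H_\alpha(\eta)f(U)]=\sum_j\E[v_{\alpha,j}(U_j)\,\partial_jf(U)].
\end{equation}
Conversely, if \eqref{S} holds for all polynomials $f$, with any integrable functions in place of the $v_{\alpha,j}$, then $\Lambda_\alpha=0$.
\end{lemma}

\begin{proof}
Suppose first that $f_j(s)=\int_s^1g_j$ with $g_j$ integrable. For fixed $(u_i)_{i\neq j}$, the function $\dot C_j$ is the Lebesgue density of $\PP(U_j\in\cdot\,,\,U_i\le u_i\text{ for }i\ne j)$. By Fubini's theorem, the left side of \eqref{S} minus its right side equals $\int\Lambda_\alpha(u)\prod_jg_j(u_j)\,du$. For general $f_j$, subtract $f_j(1)\{1-(1-s)/\delta\}_+$ and let $\delta\to0$. The error vanishes because $v_{\alpha,j}$ is continuous and zero at $1$.

For the converse, $\E[H_\alpha(\eta)f_j(U_j)]=\int v_{\alpha,j}f_j'$ always holds. So the given functions equal the $v_{\alpha,j}$ almost everywhere. The first computation then shows that $\Lambda_\alpha$ is orthogonal to all polynomials.
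\end{proof}

For $T:\R\to\R$, let $T^{(l)}$ apply $T$ to the $l$th coordinate of $\R^p$. We say that $G$ \emph{absorbs} $T^{(l)}$ if $G\circ T^{(l)}=\psi\circ G$ almost everywhere for some recalibration $\psi$.

\begin{proposition}\label{rigid}
Assume \eqref{tri} and $\Lambda_{e_l}=0$.

(a) $G$ absorbs $T^{(l)}$ for every translation $T$.

(b) If also $\Lambda_{2e_l}=0$, then $G$ absorbs $T^{(l)}$ for every increasing $C^1$ diffeomorphism $T$ of $\R$, and $\Lambda_{re_l}=0$ for all $r\ge1$.

(c) If also $\Lambda_{e_i}=\Lambda_{e_i+e_l}=0$ for some $i<l$, then $J_\alpha=0$ whenever $\alpha_i,\alpha_l\ge1$.
\end{proposition}

\begin{proof}
Write $v_j=v_{e_l,j}$. Note that $v_j=0$ for $j<l$.

\emph{Step 1: a flow of recalibrations.} Let $\delta=|s-s'|$ and $c=\log(1/\delta)$. Then
\begin{equation}\label{osgood}
|v_j(s)-v_j(s')|\le c\delta+\E(|\eta_l|-c)_+\le K\delta\log(e/\delta).
\end{equation}
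Also $v_j(0)=v_j(1)=0$. Hence on each component $I$ of $\{v_j\ne0\}$, a primitive $A_j$ of $1/v_j$ is a diffeomorphism of $I$ onto $\R$. For $\tau\in\R$ define $\Psi_{\tau,j}=A_j^{-1}(A_j+\tau)$ on each component, and let $\Psi_{\tau,j}$ fix the zeros of $v_j$. These maps form a recalibration $\Psi_\tau$. They are continuous, monotone and send null sets to null sets, so they are absolutely continuous. Moreover,
\begin{equation}\label{flow}
\partial_\tau\Psi_{\tau,j}=v_j\circ\Psi_{\tau,j}=v_j\,\Psi_{\tau,j}',
\end{equation}
where the second equality holds almost everywhere.

\emph{Step 2: the $l$th coordinate.} Let $Y=(U_1,\dots,U_{l-1})$ and $\kappa=\kappa_l$. By \eqref{tri},
\begin{equation}\label{cond}
\E[\eta_l\I\{U_l>s\}\mid Y]=\phi(\Phi^{-1}(\kappa(s|Y))).
\end{equation}
The expectation of this is $v_l(s)$, so $v_l\ge0$. Apply \eqref{S} to monomials in $u_1,\dots,u_l$. It follows that for almost every value $y$ of $Y$,
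\begin{equation}\label{meas}
\phi(\Phi^{-1}(\kappa(s|y)))\,ds=v_l(s)\,\kappa(ds|y)
\end{equation}
as measures on $[0,1]$. Fix such a $y$.

If $\kappa(\cdot|y)$ is a point mass, it is located at a zero of $v_l$. Otherwise the measure \eqref{meas} is nonzero, so it charges a component $I$ of $\{v_l>0\}$. On $I$, the function $\kappa(\cdot|y)$ is continuously differentiable and takes a value in $(0,1)$. Wherever it does so, $\{\Phi^{-1}(\kappa)\}'=1/v_l$. By continuity,
\begin{equation}\label{probit}
\kappa(s|y)=\Phi(A_l(s)-a(y))\qquad\text{for all }s\in I.
\end{equation}
Thus $\kappa(\cdot|y)$ is concentrated on $I$. Here $a(y)$ is the value of $A_l$ at the conditional median, and we extend it to a Borel function.

Let $E_l$ be the event that $\kappa(\cdot|Y)$ is not a point mass. It is determined by $\eta_1,\dots,\eta_{l-1}$. Off $E_l$, the recursion \eqref{tri} shows that $U$ does not depend on $\eta_l$. Put $\chi(u)=\I\{v_l(u_l)>0\}$. Put $\zeta(u)=A_l(u_l)-a(u_1,\dots,u_{l-1})$ where $\chi=1$, and $\zeta=0$ elsewhere. Almost surely $\chi(U)=\I_{E_l}$ and $\zeta(U)=\eta_l\I_{E_l}$. Therefore
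\begin{equation}\label{zeta}
\E[\eta_l|U]=\zeta(U),\qquad\E[e^{\tau\eta_l-\tau^2/2}|U]=e^{\tau\zeta(U)-\tau^2\chi(U)/2}.
\end{equation}
By construction, $\chi\circ\Psi_\tau=\chi$ and $\zeta\circ\Psi_\tau=\zeta+\tau\chi$ everywhere.

\emph{Step 3: proof of (a).} Let $\mu_\tau$ be the law of $\Psi_\tau(U)$, and let $f$ be a monomial. Apply \eqref{S} to $f\circ\Psi_\tau$. With \eqref{flow} and \eqref{zeta} this gives
\[
\frac d{d\tau}\E f(\Psi_\tau(U))=\E[\zeta(U)f(\Psi_\tau(U))]=\int(\zeta-\tau\chi)f\,d\mu_\tau .
\]
Hence, as finite signed measures,
\[
\mu_\tau=\mu_0+\int_0^\tau(\zeta-s\chi)\mu_s\,ds .
\]
By \eqref{zeta}, the law of $G(\eta+\tau e_l)$ is $e^{\tau\zeta-\tau^2\chi/2}\mu_0$, which solves the same equation. Iterate the equation $r$ times. On $\{|\zeta|\le c\}$, the difference of the two solutions then has total variation at most $2\{(c+|\tau|)|\tau|\}^r/r!$. Letting $r\to\infty$ and then $c\to\infty$ shows that $\Psi_\tau(U)$ and $G(\eta+\tau e_l)$ have the same law.

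In both vectors, the $j$th coordinate is a function of the preceding coordinates and of $\eta_j$, nondecreasing in $\eta_j$. Such a function is determined almost everywhere by the conditional law that it generates. Induction on $j$ gives
\begin{equation}\label{equiv}
G(\eta+\tau e_l)=\Psi_\tau(G(\eta))\qquad\text{almost surely},
\end{equation}
which is (a).

For a polynomial $f$, \eqref{equiv} yields $\E[H_\beta(\eta)f(\Psi_\tau(U))]=\E[H_\beta(\eta-\tau e_l)e^{\tau\eta_l-\tau^2/2}f(U)]$. Differentiating at $\tau=0$ gives
\begin{equation}\label{ibp}
\E[H_{\beta+e_l}(\eta)f(U)]=\sum_j\E[H_\beta(\eta)v_j(U_j)\,\partial_jf(U)].
\end{equation}

\emph{Step 4: proof of (b).} Let $B_j=\eta_lv_j(U_j)-v_{2e_l,j}(U_j)$, which is zero for $j<l$. Off $E_l$, \eqref{equiv} gives $\Psi_1(U)=U$, and so $v_j(U_j)=0$. We may therefore replace $\eta_l$ by $\zeta(U)$ in $B_j$. Thus $B_j$ is a function of $U_1,\dots,U_j$. By \eqref{S} and \eqref{ibp}, $\sum_j\E[B_j\partial_jf(U)]=0$ for all polynomials $f$. Taking polynomials in $u_1,\dots,u_j$ for $j=1,2,\dots$ in turn shows that every $B_j$ vanishes:
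\begin{equation}\label{B}
\eta_lv_j(U_j)=v_{2e_l,j}(U_j)\qquad\text{almost surely}.
\end{equation}
Hence $H_{r-1}(\eta_l)v_j(U_j)$ is an integrable function of $U_j$. Now \eqref{ibp} and Lemma \ref{stein} give $\Lambda_{re_l}=0$.

By \eqref{equiv} and Fubini's theorem, on almost every line parallel to $e_l$ the function $x_l\mapsto G_j(x)$ agrees almost everywhere with a trajectory of $\Psi_{\cdot,j}$. Such a trajectory either stays at a zero of $v_j$, or is a homeomorphism of $\R$ onto a component $I$ of $\{v_j\neq0\}$. In the second case, \eqref{B} shows that its inverse is $\omega_I=(v_{2e_l,j}/v_j)|_I$, which does not depend on the line. Every component occurs, because $U_j$ is uniform. Put $\psi_j=\omega_I^{-1}\circ T\circ\omega_I$ on each $I$, and let $\psi_j$ fix the zeros of $v_j$. Then $\psi$ is a recalibration and $G\circ T^{(l)}=\psi\circ G$ almost everywhere.

\emph{Step 5: proof of (c).} Step 2 also applies to $i$. It shows that $\E[\eta_i|U]=\eta_i\I_{E_i}$ and that this is a function of $U_1,\dots,U_i$. Compare \eqref{S} for $e_i+e_l$ with \eqref{ibp} for $\beta=e_i$, using polynomials in $u_1,\dots,u_l$. Only the terms with $j=l$ remain, and we obtain
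\[
\eta_i\I_{E_i}\,v_l(U_l)=v_{e_i+e_l,l}(U_l)\qquad\text{almost surely}.
\]
Given $Y$, on $E_l$, the variable $\eta_i\I_{E_i}$ is fixed, while $U_l$ has a positive density on a whole component of $\{v_l>0\}$. So $v_{e_i+e_l,l}/v_l$ is constant on that component and equals $\eta_i\I_{E_i}$. There are countably many components and $\eta_i$ has no atoms. Hence
\begin{equation}\label{disjoint}
\PP(E_i\cap E_l)=0 .
\end{equation}
Split the expectation defining $J_\alpha(u)$ over $E_i^c$ and $E_i\cap E_l^c$. The first part vanishes on integrating out $\eta_i$, and the second on integrating out $\eta_l$.
\end{proof}

\begin{corollary}\label{gauss}
Under \eqref{tri}, $\Lambda_{e_1}=\dots=\Lambda_{e_p}=0$ if and only if $C$ is Gaussian. If all $\Lambda_\alpha$ vanish, then $C$ is perfectly dependent.
\end{corollary}

\begin{proof}
If $C$ is Gaussian, then $U_j=\Phi(a_j\cdot\eta)$ for unit vectors $a_j$. Gaussian integration by parts gives \eqref{S} for $\alpha=e_l$, with the functions $a_{jl}\,\phi\circ\Phi^{-1}$.

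Conversely, suppose that all $\Lambda_{e_l}$ vanish. Fix $j$, and put $g=G_j$ and $V=(v_{e_l,j})_{l\le p}$. By \eqref{equiv} and \eqref{flow}, $\nabla g=V(g)$ in the sense of distributions. Since $V$ is bounded and continuous, $g$ has a version that is Lipschitz and then continuously differentiable.

Along a line with direction $b$, the function $g$ solves $s'=b\cdot V(s)$. Solutions are unique by \eqref{osgood} and Osgood's criterion. As $g$ is not constant, $V(g(x))$ is therefore never zero, and $g$ is constant on the hyperplane through $x$ orthogonal to $V(g(x))$. Hyperplanes carrying different values cannot meet, so all these hyperplanes are parallel. Thus $g(x)$ is a strictly increasing function of $a_j\cdot x$ for some unit vector $a_j$. Since $U_j$ is uniform, $U_j=\Phi(a_j\cdot\eta)$, and $C$ is Gaussian.

If all $\Lambda_\alpha$ vanish, then \eqref{disjoint} and $\PP(E_1)=1$ give $\PP(E_l)=0$ for $l\ge2$. Hence $a_j=\pm e_1$ for every $j$.
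\end{proof}

\subsection{Weak convergence at the exact rate}

We now normalize according to the $\Lambda_\alpha$ instead of the $J_\alpha$.

\begin{theorem}\label{main}
Assume Condition \ref{lrd} and \eqref{tri}, where $C$ is any copula that is not perfectly dependent. Then $\cN=\{\alpha\ne0:\Lambda_\alpha\ne0\}$ is nonempty. Define $\theta$, $\cM$ and $q_n$ by \eqref{norm}.

(a) Every $\alpha\in\cM$ has degree one or two.

(b) The exact order of $\sup_u|C_n(u)-C(u)|$ is $q_n/n=n^{-(\theta\wedge1)/2+o(1)}$. More precisely,
\[
\sup_{z,u}|\CC_n(z,u)|=O_P(1)\qquad\text{and}\qquad 1\big/\sup_u|\CC_n(1,u)|=O_P(1).
\]

(c) Under Condition \ref{ratio}, $\CC_n$ converges weakly in $\ell^\infty([0,1]^{p+1})$ if and only if $\Lambda_\alpha$ has a continuous version for every $\alpha\in\cN$ with $\rho_\alpha>0$. The same criterion holds for $\CC_n(1,\cdot)$ in $\ell^\infty([0,1]^p)$. When it is met,
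\[
\CC_n(z,u)\rightsquigarrow\sum_{\alpha\in\cN}\rho_\alpha\frac{\Lambda_\alpha(u)}{\alpha!}Z_\alpha(z),
\]
and the limit is almost surely not identically zero. If $\theta<1$, only $\alpha\in\cM$ contribute.
\end{theorem}

\begin{proof}
Corollary \ref{gauss} shows that $\cN\neq\emptyset$. Suppose $\alpha\in\cM$ has degree at least three. Then $\Lambda_\beta=0$ for all $\beta\le\alpha$ of degree one or two. Part (b) or (c) of Proposition \ref{rigid} gives $\Lambda_\alpha=0$, a contradiction. This proves (a).

Assume Condition \ref{ratio}. We construct a random law $\nu_k$ for $\eta$ which leaves the copula of $G(\eta)$ unchanged and accounts for all Hermite terms outside $\Gamma$.

\emph{Step 1: the law $\nu_k$.} Write $m_\alpha=S_\alpha(k)/k$, $\mathcal I_1=\{l:\Lambda_{e_l}=0\}$ and $\mathcal I_2=\{l\in\mathcal I_1:\Lambda_{2e_l}=0\}$. Let $\nu_k$ be the product measure whose $l$th factor has the following density relative to $N(0,1)$:
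\begin{itemize}
\item $1$, if $l\notin\mathcal I_1$;
\item $\exp(m_{e_l}x-m_{e_l}^2/2)=\sum_{r\ge0}m_{e_l}^rH_r(x)/r!$, if $l\in\mathcal I_1\setminus\mathcal I_2$;
\item the normalization of $\max(f_l,1/2)$, where $f_l=\sum_{0\le r\le\theta/w_l}m_{re_l}H_r/r!$, if $l\in\mathcal I_2$.
\end{itemize}
These factors are the images of $N(0,1)$ under the identity, a translation and an increasing $C^1$ diffeomorphism, respectively. By Proposition \ref{rigid}, $G$ absorbs each of these maps. They preserve null sets, so the resulting identities can be composed. We get a recalibration $\psi_k$ such that
\begin{equation}\label{nu}
\nu_k\{G\le\psi_k(u)\}=C(u)\qquad\text{for all }u .
\end{equation}
In particular $\psi_{k,j}^{-1}(s)=\nu_k\{G_j\le s\}$, which depends measurably on the sample.

\emph{Step 2: expansion of $\nu_k$.} All estimates in this step hold almost surely as $k\to\infty$. By Lemma \ref{sums}(b), the finitely many $m_\alpha$, $\alpha\neq0$, that define $\nu_k$ are $O(k^{-c})$ for some $c>0$. So the exponential series can be truncated at a fixed order with $L^1$ error $O(1/k)$. Also $(1/2-f_l)_+\le2^r|f_l-1|^{r+1}$ for every $r$, so the third density is within $O(1/k)$ of $f_l$ in $L^1$.

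Hence the density of $\nu_k$ is within $O(1/k)$ in $L^1$ of a polynomial $\sum_\alpha b_\alpha H_\alpha/\alpha!$ of fixed degree. We take the truncation order so large that no index with $w(\alpha)\le\theta$ is lost. The coefficient $b_\alpha$ is a product over those $l$ with $\alpha_l\ge1$. Its factors are $0$, $m_{e_l}^{\alpha_l}$ and $m_{\alpha_le_l}$ in the three cases. In particular, $\nu_k$ tends to the standard Gaussian law in total variation, and $\psi_k$ tends uniformly to the identity. We distinguish three kinds of index.

First let $w(\alpha)>\theta$. If $b_\alpha\neq0$, it is a product of means $m_\beta$ whose weights $w(\beta)$ add up to $w(\alpha)$. If all these weights are at most one, then $\sum_\beta(w(\beta)\wedge1)>\theta$. If one exceeds one, it comes from some $f_l$ and is at most $\theta$. There is then a second factor, and $\sum_\beta(w(\beta)\wedge1)>1$. In both cases Lemma \ref{sums}(b) gives $b_\alpha=O(k^{-(\theta\wedge1)/2-\varepsilon})$ for some $\varepsilon>0$.

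Next let $\alpha\notin\Gamma$. Then $\Lambda_\beta=0$ for all nonzero $\beta\le\alpha$. If $\alpha$ has two nonzero entries, $J_\alpha=0$ by Proposition \ref{rigid}(c). Otherwise $\alpha=0$, or $\alpha=e_l$ with $l\in\mathcal I_1$, or $\alpha=re_l$ with $l\in\mathcal I_2$. In these cases $b_\alpha=m_\alpha$. Thus $(m_\alpha-b_\alpha)J_\alpha=0$ for every $\alpha\notin\Gamma$.

Finally let $\alpha\in\cM$. If $\alpha=e_l$, then $l\notin\mathcal I_1$ and $b_\alpha=0$. If $\alpha=e_i+e_l$, then $i,l\in\mathcal I_1$, and $l\notin\mathcal I_2$ when $i=l$. So $b_\alpha=m_{e_i}m_{e_l}$.

Altogether, uniformly in $u$ and $k\le n$,
\begin{equation}\label{key}
k\big[D_k(u)-\nu_k\{G\le u\}\big]=R_k^\Gamma(u)-\sum_{\alpha=e_i+e_l\in\cM}\frac{S_{e_i}(k)S_{e_l}(k)}k\,\frac{J_\alpha(u)}{\alpha!}+o(q_n).
\end{equation}

\emph{Step 3: passage to the limit.} If $\theta\ge1$, the sum in \eqref{key} is uniformly $o_P(q_n)$, by Lemmas \ref{sums}(c) and \ref{var}. If $\theta<1$, note that $q_{e_i}(n)q_{e_l}(n)=nq_\alpha(n)$. By Lemma \ref{sums}(a), the processes $S_{e_i}(\nz)S_{e_l}(\nz)/\{\nz q_\alpha(n)\}$ converge to $\HH_{e_i}(z)\HH_{e_l}(z)/z$ on $[\delta,1]$, jointly with the sums indexed by $\cM$. By Lemma \ref{sums}(c), their expected suprema over $[0,\delta]$ have upper limit at most $K\delta^{1-\theta/2}$.

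In both cases Theorem \ref{emp} shows that \eqref{key}, with $k=\nz$ and divided by $q_n$, converges weakly to the continuous process
\[
\BB(z,u)=\sum_{\alpha\in\Gamma}\rho_\alpha J_\alpha(u)Z_\alpha(z)/\alpha! .
\]
The maps $\psi_k$ tend to the identity, and bounded $k$ contribute $O(1/q_n)$. By asymptotic equicontinuity we may therefore replace $u$ by $\psi_k(u)$. In view of \eqref{nu}, this is the hypothesis of Proposition \ref{transfer}.

\emph{Step 4: the criterion and the lower bound.} The $Z_\alpha(1)$ with $\rho_\alpha>0$ are uncorrelated. For $\theta\ge1$ they are independent. For $\theta<1$ they lie, after centring, in chaoses of different multidegrees.

They also have positive variances. Only the case $\alpha=e_i+e_l$ with $w(\alpha)<1$ needs proof. Let $\Delta$ be the distance between two independent uniform points of $[0,1]$. Both $\Delta^{-w_i}$ and $\Delta^{-w_l}$ decrease strictly in $\Delta$, so
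\[
\mathrm{Var}\,\HH_\alpha(1)=\alpha!\,\E\Delta^{-w_i-w_l}>\alpha!\,\E\Delta^{-w_i}\,\E\Delta^{-w_l}=\mathrm{Var}\{\HH_{e_i}(1)\HH_{e_l}(1)\}.
\]
Hence $Z_\alpha(1)$ is not constant. The proof of Theorem \ref{general}, with $Z_\alpha$ in place of $\HH_\alpha$, now gives the criterion and the limit in (c).

Proposition \ref{transfer}(a) gives the upper bound in (b). For the lower bound, choose $\beta\in\cM$ with $\rho_\beta=1$. By Proposition \ref{transfer}(a) and the analogue of \eqref{lambda},
\[
\int\Lambda_\beta(u)\,\CC_n(1,u)\,du\rightsquigarrow\sum_{\alpha\in\cN}\frac{\rho_\alpha}{\alpha!}Z_\alpha(1)\int\Lambda_\beta\Lambda_\alpha .
\]
This limit has positive variance and lies in the sum of the Wiener chaoses of order at most two. Diagonalizing its quadratic part writes it as a sum of independent polynomials in single normal variables, not all constant. So it has no atoms. This proves the lower bound, and shows that the limit in (c) is almost surely nonzero.

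Finally, every subsequence has a further subsequence along which Condition \ref{ratio} holds, and the proof is unchanged along it. Thus (b) holds without that condition.
\end{proof}

\begin{corollary}\label{equal}
Assume \eqref{tri} and let $C$ be non-Gaussian. Then $\theta\le\max_lw_l<1$, so $C_n$ is not $\sqrt n$-consistent in the supremum norm. Suppose also that $d_l=d$ and $L_l/L_1\to c_l\in(0,\infty)$ for all $l$. Then the exact order of $\sup|C_n-C|$ is $n^{d-1/2}L_1(n)^{1/2}$. If moreover $C$ has an almost everywhere positive density, then $\CC_n$ converges weakly if and only if Segers' condition holds.
\end{corollary}

\begin{proof}
By Corollary \ref{gauss}, $\cN$ contains some $e_l$. Given Theorem \ref{main}, only the necessity of Segers' condition remains. Weak convergence implies that $\sum_{j\ge l}\dot C_j(u)v_{e_l,j}(u_j)$ has a continuous version for every $l$. By \eqref{cond} and positivity of the density, $v_{e_l,l}>0$ on $(0,1)$.

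We use descending induction on $l$. Suppose that each $\dot C_j$ with $j>l$ is continuous on $\{0<u_j<1\}$. The terms with $j>l$ are then continuous on the cube, since $v_{e_l,j}$ vanishes at $0$ and $1$. So $\dot C_l$ has a version that is continuous on $\{0<u_l<1\}$. Integrating it in $u_l$ gives the increments of $C$ on almost every line, and by continuity on every line. This version is therefore the partial derivative everywhere on that set.
\end{proof}

\begin{remark}\upshape
With unequal memory, Segers' condition is no longer necessary. Take
\[
C(u)=u_1u_2+\tfrac12\min(u_1,1-u_1)\,u_2(1-u_2),
\]
which has a positive density. Here $\dot C_2$ is continuous, while $\dot C_1$ jumps across $u_1=1/2$. So $\Lambda_{e_2}$ is continuous and $\Lambda_{e_1}$ has no continuous version. Also $\Lambda_{e_2}\ne0$. Otherwise \eqref{probit} would make $\Phi^{-1}(s+s(1-s)/2)-\Phi^{-1}(s-s(1-s)/2)$ constant, whereas it is positive and tends to zero as $s\to0$. Hence $\CC_n$ has a nonzero weak limit if $d_2>d_1$, and no weak limit if $d_1>d_2$.
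\end{remark}

\begin{remark}\upshape
Second-order limits also occur for non-Gaussian copulas. Let $X_t=(\eta_{t,1},\eta_{t,1}^2+\eta_{t,2})$. This model is triangular and satisfies Segers' condition. Integration by parts and Lemma \ref{stein} give $\Lambda_{e_2}=0$. Corollary \ref{gauss} then gives $\Lambda_{e_1}\ne0$, and \eqref{B} shows that $\Lambda_{2e_2}\ne0$. So $\theta=\min(w_1,2w_2)$. The limit is driven by a fractional Brownian motion if $w_1<2w_2$, and by $\HH_{2e_2}(z)-\HH_{e_2}(z)^2/z$ if $w_1>2w_2$. The normalization by the Hermite rank gives the limit zero as soon as $d_2>d_1$.
\end{remark}

\section{Conclusion}

In the triangular long-memory model, the functions $\Lambda_\alpha$ determine the asymptotics of the sequential empirical copula process. Those of degree one and two fix the rate, and the continuity of the contributing ones is equivalent to weak convergence.

Two problems are left open. For a general subordinating function, Theorem \ref{general} gives the criterion for convergence, but not the exact rate when its limit is zero. We have also not treated latent sequences that are cross-correlated.

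\begin{thebibliography}{99}\small
\bibitem[Arcones(1994)]{Ar} Arcones, M.~A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22, 2242--2274.
\bibitem[Beran(2016)]{Be} Beran, J. (2016). On the effect of long-range dependence on extreme value copula estimation with fixed marginals. \emph{Comm. Statist. Theory Methods} 45, 5590--5618.
\bibitem[Bingham et~al.(1987)]{BGT} Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem[Breuer and Major(1983)]{BM} Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 425--441.
\bibitem[B\"ucher et~al.(2014)]{BSV} B\"ucher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. \emph{Ann. Statist.} 42, 1598--1634.
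\bibitem[B\"ucher and Volgushev(2013)]{BV} B\"ucher, A. and Volgushev, S. (2013). Empirical and sequential empirical copula processes under serial dependence. \emph{J. Multivariate Anal.} 119, 61--70.
\bibitem[Buchsteiner(2014)]{Bu14} Buchsteiner, J. (2014). The sequential empirical process of nonlinear long-range dependent random vectors. arXiv:1411.6442.
\bibitem[Buchsteiner(2018)]{Bu18} Buchsteiner, J. (2018). The function-indexed sequential empirical process under long-range dependence. \emph{Bernoulli} 24; arXiv:1603.06760.
\bibitem[Cs\"org\H{o} and Mielniczuk(1996)]{CM} Cs\"org\H{o}, S. and Mielniczuk, J. (1996). The empirical process of a short-range dependent stationary sequence under Gaussian subordination. \emph{Probab. Theory Related Fields} 104, 15--25.
\bibitem[Dehling and Taqqu(1989)]{DT89} Dehling, H. and Taqqu, M.~S. (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.} 17, 1767--1783.
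\bibitem[Dehling and Taqqu(1991)]{DT91} Dehling, H. and Taqqu, M.~S. (1991). Bivariate symmetric statistics of long-range dependent observations. \emph{J. Statist. Plann. Inference} 28, 153--165.
\bibitem[Dobrushin and Major(1979)]{DM} Dobrushin, R.~L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50, 27--52.
\bibitem[Fermanian et~al.(2004)]{FRW} Fermanian, J.-D., Radulovi\'c, D. and Wegkamp, M. (2004). Weak convergence of empirical copula processes. \emph{Bernoulli} 10, 847--860.
\bibitem[Kulik(2009)]{Ku} Kulik, R. (2009). Empirical process of long-range dependent sequences when parameters are estimated. \emph{J. Statist. Plann. Inference} 139; arXiv:math/0702089.
\bibitem[Marinucci(2005)]{Ma} Marinucci, D. (2005). The empirical process for bivariate sequences with long memory. \emph{Stat. Inference Stoch. Process.} 8, 205--223.
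\bibitem[Nourdin and Peccati(2012)]{NP} Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\bibitem[R\"uschendorf(1976)]{Ru} R\"uschendorf, L. (1976). Asymptotic distributions of multivariate rank order statistics. \emph{Ann. Statist.} 4, 912--923.
\bibitem[Segers(2012)]{Se} Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.
\bibitem[Simayi(2018)]{Si} Simayi, Y. (2018). Weak convergence of the sequential empirical copula processes under long-range dependence. arXiv:1801.02364.
\bibitem[Taqqu(1979)]{Ta} Taqqu, M.~S. (1979). Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete} 50, 53--83.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
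\end{thebibliography}

\end{document}
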